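\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}

\title{An Inverse-Square Law for On-line Charging of Electric Vehicle Fleets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fleet of plug-in electric vehicles (PEVs) can flatten the load of a feeder without forecasts, provided that its batteries have room to absorb the scheduler's mistakes. We determine how fast the loss decreases with that room. The base load is bounded, and no statistical model is assumed. Each battery holds $Q$ slots of full-power charging, and the benchmark is any clairvoyant schedule that meets all demand using $B$ such slots, where $1\le B\le Q/8-1$. Drift analysis of max-weight charging gives a gap of order $1/Q$. We propose a myopic algorithm that pools nearby queue lengths before pricing them. Without line limits, its long-run excess load variance, normalized by the squared fleet rating, is $O(B^2/Q^2)$ uniformly in the number of vehicles. The same run attains this order for every smooth convex cost. For the variance, no on-line policy has a better order at any fleet size, while max-weight charging of a large fleet of identical vehicles has worst-case gap of exact order $(B/Q)^{4/3}$. On a lossless radial feeder with $K$ buses and arbitrary time-varying line limits, the algorithm respects every limit, and both the excess variance and the unserved energy are $O((1+\log K)^2B^2/Q^2)$. We show that the unserved energy must depend on the feeder.
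\end{abstract}

\section*{Nomenclature}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$s(n),y(n)$}]
\item[$a_i(n)$] Energy used by PEV $i$ in slot $n$.
\item[$B$, $b$] Battery size of the benchmark, and $B+1$.
\item[$c_\nu(n)$] Headroom of the line feeding bus $\nu$.
\item[$E(x)$] Pooled version of the vector $x$.
\item[$h$] Number of pooling levels.
\item[$K$, $N$] Numbers of buses and of PEVs.
\item[$p_i(n)$] Charging power, as a fraction of the rating.
\item[$Q$] Battery size of the on-line policy.
\item[$r(n)$] Unserved energy of the fleet.
\item[$s(n),y(n)$] Net base load and total load.
\item[$T$] Slots per day.
\item[$u_i(n)$] Energy queue of PEV $i$.
\item[$w_i$] Share of PEV $i$ in the fleet rating.
\item[$W$] Pooling width.
\item[$Y$] Upper end of the load range.
\item[$\lambda(\cdot)$] Bid function, affine with slope $1/\beta$.
\item[$\chi_i(n)$] One if PEV $i$ is plugged in, zero otherwise.
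\end{IEEEdescription}

\section{Introduction}

\IEEEPARstart{C}{oordinated} charging of plug-in electric vehicles (PEVs) can move a large new demand into the hours when a distribution feeder is lightly loaded. When the base load and the driving patterns are known, decentralized protocols compute valley-filling schedules \cite{gan,ma}. In practice neither is known a day ahead. A utility therefore needs to know how much it loses by charging without forecasts, and how that loss depends on the batteries, the fleet and the feeder.

Li, Cui, Negi, Franchetti and Ili\'c \cite{li} treated the energy missing from each battery as a queue and applied a max-weight rule, in which a vehicle charges when its queue exceeds a broadcast reference. On any sample path satisfying a strict feasibility condition, they showed that average queues of order $Q$ bring the load variance within $O(1/Q)$ of the optimum with perfect day-ahead information. They remarked that their bound is not tight in general, and suggested probabilistic assumptions as a way to sharpen it.

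This paper finds the optimal order without such assumptions. We compare a policy whose batteries hold $Q$ slots of charging with every clairvoyant schedule that needs only $B\ge1$ slots, where $Q/B$ is large. The benchmark may know the entire future, and the day-ahead optimum is a special case. The base load is bounded, and power is measured in units of the fleet rating. There are three main findings.

First, without line limits, the optimal worst-case gap in load variance is $\Theta(B^2/Q^2)$ \emph{for every fleet size}. It is attained by a myopic threshold algorithm that knows neither $B$ nor the cost function. The order cannot be improved against the weaker day-ahead benchmark either, once the fleet has at least $20Q/T$ identical vehicles, where $T$ is the length of a day.

Second, max-weight does not attain this order. For $N$ identical vehicles, its worst-case gap is
\[
\Theta\big(\min\{(NB/Q)^2,\ (B/Q)^{4/3}\}\big)
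\]
when it is tuned to the battery and the load range. Thus the rule of \cite{li} is better than its original analysis, but is polynomially worse than the optimum for large fleets. An analysis with $N$ held fixed cannot detect the exponent $4/3$.

Third, the inverse-square law survives hard, time-varying line limits on a lossless radial feeder. Some driving energy must then go unserved in the worst case. Our algorithm keeps both that energy and the excess variance at $O(h^2B^2/Q^2)$, where $h\le1+\log_2K$ for a feeder with $K$ buses. For the unserved energy we prove a lower bound that matches for fixed $h$ and grows with $h$.

The $O(1/Q)$ guarantee is characteristic of drift-plus-penalty control, both on arbitrary sample paths \cite{neelyu} and in storage operation \cite{qin}. An inverse-square tradeoff between cost and backlog was found by Berry and Gallager \cite{berry}, and was extended to several users, up to a logarithm, by Neely \cite{neely07}. Those results rest on stationary random inputs. Liang and Modiano \cite{liang} study adversarial inputs, including inputs constrained only by the backlog of an off-line schedule. Their tracking algorithm can remove the long-run gap to a windowed benchmark, but it stores actions for every possible network event, and their bounds treat the number of users as a constant. Other work gives constant competitive ratios for charging with hard deadlines \cite{tang}, or regret bounds against classes of storage policies \cite{asgari}. To our knowledge, no earlier bound of order $o(1/Q)$ holds on arbitrary inputs uniformly in the fleet size.

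Our methods have two sources. Kuszmaul and Westover \cite{kw} showed that $N$ queues sharing a fluctuating capacity can be driven to backlog $\Theta(N)$. Kuszmaul and Narayanan \cite{kn} determined how long this takes, by comparing the sum of squared queues with the sum of their pairwise distances. Their move of splitting a group of equal queues underlies our fleet lower bounds, and their two potentials have a counterpart in our pooling objective. The pooling map itself is the proximal map of the clustered lasso \cite{lin}, and compositions of proximal maps are studied in \cite{jenatton,yu}. What is new here is the use of this map to price queues, and the exchange argument that turns it into a cost guarantee.

Section \ref{sec:model} sets up the model. Section \ref{sec:alg} gives the algorithm and its guarantee. Section \ref{sec:worst} contains the lower bounds and the analysis of max-weight, and Section \ref{sec:concl} concludes. All proofs are in the appendices.

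\section{Assumptions and Modeling}
\label{sec:model}

\subsection{Battery and Feeder Model}

We normalize the model of \cite{li}, and add a battery capacity and line limits. The charger of PEV $i$ has rating $w_i>0$, with $\sum_iw_i=1$. We write $w(I)=\sum_{i\in I}w_i$. The energy of each PEV is measured in slots of full-power charging, which absorbs its charging efficiency. Its queue $u_i(n)\in[0,Q]$ is the energy missing from the battery at the end of slot $n$, and
\begin{equation}
u_i(n)=u_i(n-1)-p_i(n)+a_i(n)-r_i(n).\label{eq:queue}
\end{equation}
Here $p_i(n)\le u_i(n-1)$ is the energy charged. The consumption $a_i(n)\ge0$ vanishes when the PEV is plugged in. The \emph{shortfall}
\[
r_i(n)=\big(u_i(n-1)-p_i(n)+a_i(n)-Q\big)_+
\]
is demand that finds the battery empty and must be met elsewhere, for example by fuel. We put $r(n)=\sum_iw_ir_i(n)$.

The feeder is a rooted tree of $K$ buses. Each bus is fed by one line, and the line of the root comes from the substation. Each PEV is attached to a fixed bus, and a line is \emph{above} a PEV if it lies on the path from that PEV to the substation. The charging powers must satisfy
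\begin{equation}
0\le p_i(n)\le\chi_i(n),\qquad \sum_{i\text{ below }\nu}w_ip_i(n)\le c_\nu(n),\label{eq:feas}
\end{equation}
where $\chi_i(n)\in\{0,1\}$ and $c_\nu(n)\in[0,\infty]$. A line is \emph{saturated} if its constraint holds with equality. Losses and voltage limits are not modeled. If all $c_\nu(n)$ are infinite, as in \cite{li}, we say that there are \emph{no line limits} and take $K=1$.

The total load is
\[
y(n)=s(n)+\sum_iw_ip_i(n).
\]
The net base load is assumed bounded. After a shift, which does not affect variances, $s(n)\in[0,Y-1]$ for a known $Y\ge1$. Hence $y(n)\in[0,Y]$.

\subsection{On-line Policies and Clairvoyant Benchmarks}

An \emph{input} is any sequence $(s,\chi,c,a)$ as above. An on-line policy chooses $p(n)$, possibly at random, from the past and from $s(n)$, $\chi(n)$ and $c(n)$.

A \emph{benchmark of size $B$} is any schedule $p^*$ satisfying (\ref{eq:feas}) such that, for some $u^*(0)\in[0,B]^N$,
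\[
u_i^*(n)=u_i^*(n-1)-p_i^*(n)+a_i(n)\in[0,B]
\]
for all $i$ and $n$. It may depend on the whole input, and it has no shortfall. Its load is denoted by $y^*(n)$.

The \emph{day-ahead problem} of \cite{li} minimizes $\sum y(n)^2$ over each day of $T$ slots, with no shortfall and with every queue returning to its initial value. A PEV charges at most $T$ in a day, so its queue stays within $T$ of that value. The day-ahead optimum is therefore a benchmark of size $2T$.

\section{Pooled PEV Charging}
\label{sec:alg}

\subsection{The Charging Algorithm}

We first divide the feeder into \emph{zones}. The whole feeder is a zone. In each zone we choose one bus as its \emph{hub}, and the components left by deleting the hub are the zones of the next lower level. We number the levels $h,h-1,\dots,1$, starting from the whole feeder. Every tree has a bus whose deletion leaves components of at most half its size, so we can achieve $h\le1+\log_2K$. Choosing the top bus of each zone instead makes $h$ the depth of the feeder. Without line limits, $h=1$.

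We identify a zone $Z$ with its set of PEVs, and put $\pi_i=w_i/w(Z)$ for $i\in Z$. To \emph{pool} $x\in\mathbb R^Z$ with width $W>0$ is to replace it by the unique minimizer $e$ of
\begin{equation}
\frac12\sum_{i\in Z}\pi_i(e_i-x_i)^2+W\sum_{\{i,j\}\subset Z}\pi_i\pi_j|e_i-e_j|.\label{eq:pool}
\end{equation}
For $x\in\mathbb R^N$ let $E^0(x)=x$. Obtain $E^k(x)$ from $E^{k-1}(x)$ by pooling in every zone of level $k$, leaving the other coordinates unchanged. Write $E=E^h$. The parameters are
\begin{equation}
W=\frac Q{8h},\qquad\beta=\frac Q{4Y},\qquad\lambda(e)=\frac{e-Q/4}{\beta}.\label{eq:par}
\end{equation}
The bid $\lambda(e)$ is the largest total load at which a PEV with pooled queue $e$ is willing to charge.

\begin{algorithm}
\caption{\bf On-line Pooled PEV Charging (slot $n$)}
\label{alg}
\begin{algorithmic}[1]
\STATE Each plugged-in PEV reports $\hat u_i\gets u_i(n-1)$. The other PEVs keep their last report, initially $u_i(0)$.
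\STATE The aggregator computes $E^0(\hat u),\dots,E^h(\hat u)$ and the bids $\lambda_i=\lambda(E_i(\hat u))$.
\STATE It sorts the PEVs in decreasing lexicographic order of $(E_i^h(\hat u),\dots,E_i^0(\hat u))$, breaking ties arbitrarily.
\STATE Starting from $p=0$, it visits the PEVs in this order. It raises $p_i$ until $p_i=\chi_i(n)$, or a line above $i$ is saturated, or the current total load is at least $\lambda_i$.
\end{algorithmic}
\end{algorithm}

\subsection{Discussions on the Algorithm}

\subsubsection{Why Pooling Helps}
Under max-weight, two PEVs whose queues differ by $B$ have bids that differ by order $B/Q$. A clairvoyant can profitably serve them in the opposite order. The usual drift bound allows this to happen to the whole fleet in every slot, which gives a gap of order $B/Q$.

Pooling gives a crowd of nearby queues a single bid. In a window of width $B$, either all bids are equal or the window holds a fraction at most $B/W$ of the zone (Lemma \ref{lem:pool}). For $h=1$, reversals can therefore gain $O(B/Q)$ on only a fraction $O(B/Q)$ of the fleet. The remaining error is an error of order $B/Q$ in the total load, and its effect on a smooth cost is of second order.

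\subsubsection{Computation}
Pooling preserves order. After sorting, it is the weighted isotonic regression of the numbers $x_i-W(\sum_{j<i}\pi_j-\sum_{j>i}\pi_j)$, as in \cite{lin}. For example, with equal weights and $W=4$, the queues $(10,11,12,30)$ are shifted to $(13,12,11,27)$ and pooled to $(12,12,12,27)$. Step 2 takes $O(hN\log N)$ operations.

\subsubsection{On-Off Charging and Communication}
The number of PEVs at a fractional rate is at most one plus the number of saturated lines. PEVs on the same bus are visited in the order of their own queues. Apart from ties and the marginal PEV, the decision can thus be broadcast as one reference per bus, or as a single reference when there are no line limits. Unlike the aggregator of \cite{li}, ours needs the reported queue lengths. It needs no information from PEVs that are away.

\subsection{Performance Guarantees}

Let $\avg{\cdot}$ and $\Var$ denote the mean and the variance over any $M$ consecutive slots. Let $\osc(f)$ be the maximum minus the minimum of $f$ on $[-2Y,3Y]$.

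\begin{theorem}
\label{thm:main}
Consider any fleet, feeder and input, and any benchmark of size $B$ with $b=B+1\le Q/8$. Put
\[
\Gamma=8Y(Y+2h^2)\,\frac{b^2}{Q^2}.
\]
Algorithm \ref{alg} is feasible and has the following properties.

(a) For every convex $f:\mathbb R\to\mathbb R$ with $L$-Lipschitz derivative,
\begin{equation}
\avg{f(y)+f'(2Y)\,r}\le\avg{f(y^*)}+L\Gamma+\frac{\beta\osc(f)}M.\label{eq:main}
\end{equation}

(b) In particular,
\begin{align*}
\Var(y)&\le\Var(y^*)+2\Gamma+\frac{9YQ}{4M},\\
\avg r&\le\frac\Gamma Y+\frac Q{2M}.
\end{align*}

(c) If there are no line limits and $u_i(0)\le3Q/4$ for all $i$, then there is never any shortfall.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:main}.
\end{IEEEproof}

None of these bounds involves $N$ or the charger ratings, and no strict feasibility margin is required. One run of the algorithm satisfies them for all costs, benchmarks and time windows at once. With $B=2T$ and no line limits, the gap to the day-ahead optimum is $O(T^2/Q^2)$. Moreover, $Q$ bounds every queue in every slot, whereas the queue bound of \cite{li} is an average.

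\section{Worst-Case Study}
\label{sec:worst}

In the lower bounds we take $Y=3$ and measure the \emph{gap}
\[
G=\liminf_{M\to\infty}\frac1M\sum_{n=1}^M\Ex\big[y(n)^2+12\,r(n)-y^*(n)^2\big].
\]
This is the quantity in (\ref{eq:main}) for $f(y)=y^2$, so Algorithm \ref{alg} has $G\le2\Gamma$. A policy without shortfall delivers the same energy as the benchmark up to a bounded amount. For such a policy, $G$ is the long-run excess load variance. PEVs are called \emph{identical} if $w_i=1/N$.

\subsection{Limits of All On-line Policies}

\begin{theorem}
\label{thm:lower}
In each case below, for every on-line policy, possibly randomized, there are a deterministic input and a benchmark with the stated property. In (b) and (c), $T$ is even and $T\le2Q$.

(a) For any fleet without line limits and any $1\le B\le Q$, the benchmark has size $B$ and
\[
G\ge\frac{B^2}{1024\,Q^2}.
\]

(b) For $N\ge20Q/T$ identical PEVs without line limits, with initial queues $T/2$, the benchmark is the day-ahead optimum and
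\[
G\ge\frac{T^2}{480\,Q^2}.
\]

(c) For any $h\ge1$, on a feeder with $h$ levels and a fleet that depend only on $h$ and $Q/T$, the benchmark has size $T/2$ and
\[
\liminf_{M\to\infty}\frac1M\sum_{n=1}^M\Ex\,r(n)\ge c_0\min\Big\{\frac{\sqrt h\,T^2}{Q^2},\frac TQ\Big\},
\]
where $c_0>0$ is an absolute constant.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:lower}.
\end{IEEEproof}

Part (a) and Theorem \ref{thm:main} give the law $\Theta(B^2/Q^2)$. Taking $B=Q$ also shows that a vanishing worst-case gap requires a larger battery than the benchmark's. Part (c) shows that the shortfall bound has the right order for each fixed $h$, and that no shortfall bound of order $o(1/Q)$ holds uniformly over all feeders.

\subsection{The Exact Order of Max-Weight}

For identical PEVs with a common offset and no line limits, the rule of \cite{li} chooses a feasible $p$ that maximizes
\begin{equation}
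\sum_iw_i\lambda(u_i(n-1))\,p_i-\frac12\Big(s(n)+\sum_iw_ip_i\Big)^2.\label{eq:mw}
\end{equation}
Here $\lambda$ is an increasing affine function, whose slope $1/\beta$ and intercept correspond to the two tuning parameters of \cite{li}. Ties are broken by any deterministic rule.

\begin{theorem}
\label{thm:mw}
Consider $N$ identical PEVs without line limits.

(a) Let $\lambda$ be as in (\ref{eq:par}), let $b\le Q/(8Y)$, and let $u_i(0)\le3Q/4$ for all $i$. Then max-weight has no shortfall on any input with a benchmark of size $B$, and satisfies (\ref{eq:main}) with $\Gamma$ replaced by
\[
\min\Big\{2\Big(\frac{Nb}\beta\Big)^2,\ \frac52\Big(\frac b\beta\Big)^{4/3}\Big\}.
\]

(b) Let $Y=3$, $N\ge115$, and let $T$ be even. Let $\lambda$ be any affine function with $\lambda(0)\le1$, $\lambda(Q)\ge2$ and $\beta\ge63T$. Start all queues where $\lambda=3/2$. Then there are an input causing no shortfall and a benchmark of size $T/2$, feasible for the day-ahead problem, such that
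\[
G\ge c_1\min\Big\{\Big(\frac{NT}Q\Big)^2,\Big(\frac TQ\Big)^{4/3}\Big\},
\]
where $c_1>0$ is an absolute constant.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:mw}.
\end{IEEEproof}

The conditions on $\lambda(0)$ and $\lambda(Q)$ say that the bids cover the middle third of the load range. The tuning (\ref{eq:par}) satisfies the hypotheses of both parts when $Q/T$ is large, so the bounds match in order. For $N<115$, the matching lower bound is Theorem \ref{thm:lower}(a). Once $N$ exceeds order $(Q/B)^{1/3}$, the worst-case gap of max-weight is larger than that of Algorithm \ref{alg} by a factor of order $(Q/B)^{2/3}$.

\section{Conclusion}
\label{sec:concl}

With bounded base load and no line limits, the worst-case cost of charging without forecasts falls as the inverse square of the battery ratio $Q/B$, whatever the size of the fleet. Max-weight charging of large fleets reaches only the exponent $4/3$. Pooling the queues restores the exponent $2$ and extends it to radial feeders with line limits. The results concern orders of growth: the constants are not optimized and are informative only for large $Q/B$. We have not determined the exact dependence of the shortfall on the feeder, which our bounds place between $\sqrt h$ and $h^2$. Voltage constraints and discharging to the grid also remain open.

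\appendices

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

The lemmas of this appendix hold for every $W>0$.

\subsection{Properties of Pooling}

The optimality condition for (\ref{eq:pool}) is
\begin{equation}
z_i:=x_i-e_i=W\sum_{j\in Z}\pi_j\sigma_{ij},\label{eq:kkt}
\end{equation}
where $\sigma_{ij}=-\sigma_{ji}\in[-1,1]$, and $\sigma_{ij}=1$ whenever $e_i>e_j$.

\begin{lemma}
\label{lem:pool}
Pooling in a zone $Z$ has the following properties.

(a) $|e_i-x_i|\le W$.

(b) It fixes constant vectors, commutes with adding a constant, and is monotone: $x\le x'$ implies $e\le e'$.

(c) If $e_i>e_j$, then $x_i-x_j\ge e_i-e_j$.

(d) If $x$ varies by at most $b$ on a set $I\subset Z$ and $e$ is not constant on $I$, then $w(I)\le w(Z)\,b/W$.
\end{lemma}

\begin{IEEEproof}
Part (a) follows from (\ref{eq:kkt}), and the first two claims of (b) from (\ref{eq:pool}). For monotonicity, suppose that $S=\{i:e_i>e_i'\}$ is nonempty. For $i\in S$ and $j\notin S$ we have $e_i-e_j>e_i'-e_j'$, so $\sigma_{ij}\ge\sigma_{ij}'$. Pairs inside $S$ cancel, and hence $\sum_S\pi_i(z_i-z_i')\ge0$. This gives $\sum_S\pi_i(x_i-x_i')>0$, a contradiction.

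For (c), every $l\in Z$ has $e_l<e_i$ or $e_l>e_j$, so $\sigma_{il}=1$ or $\sigma_{jl}=-1$. Thus $\sigma_{il}\ge\sigma_{jl}$ for all $l$, and $z_i\ge z_j$.

For (d), choose a number $t$, not a value of $e$, such that $I^+=\{i\in I:e_i>t\}$ and $I^-=I\setminus I^+$ are both nonempty. Let $m=\pi(\{j\in Z:e_j>t\})$. Average (\ref{eq:kkt}) over $I^+$ with weights $\pi_i$. The terms with $j\in I^+$ cancel, those with $e_j<t$ have $\sigma_{ij}=1$, and the rest have $\sigma_{ij}\ge-1$. So the average of $z$ on $I^+$ is at least $W(1-2m+\pi(I^+))$. In the same way, its average on $I^-$ is at most $W(1-2m-\pi(I^-))$. Since $e$ is larger on $I^+$ than on $I^-$, the two averages of $x=e+z$ differ by at least $W\pi(I)$. Hence $W\pi(I)\le b$.
\end{IEEEproof}

Each map $E^k$ inherits (b), and $|E_i(x)-x_i|\le hW$. Two PEVs $i,j$ in a zone of level $k$ share a zone at every higher level. By (c), for $k-1\le l\le l'\le h$,
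\begin{equation}
E_i^{l'}>E_j^{l'}\ \Longrightarrow\ E_i^l-E_j^l\ge E_i^{l'}-E_j^{l'}.\label{eq:order}
\end{equation}

Fix $f$ as in the theorem. Our Lyapunov function and its marginal values are
\[
\Phi(x)=\beta\sum_iw_if\big(\lambda(E_i(x))\big),\quad g_i(x)=f'\big(\lambda(E_i(x))\big).
\]

\begin{lemma}
\label{lem:drift}
For all $x,x'\in\mathbb R^N$,
\[
\Phi(x)-\Phi(x')\le\sum_iw_ig_i(x)(x_i-x_i').
\]
\end{lemma}

\begin{IEEEproof}
Write $g=g(x)$. By convexity, the left side is at most $\sum_iw_ig_i(E_i(x)-E_i(x'))$. The vector $x-E(x)$ is the sum over zones of the residuals (\ref{eq:kkt}), and likewise for $x'$. It therefore suffices to show that for each zone
\begin{multline*}
\sum_{i\in Z}w_ig_i(z_i-z_i')\\
=Ww(Z)\sum_{\{i,j\}\subset Z}\pi_i\pi_j(g_i-g_j)(\sigma_{ij}-\sigma_{ij}')\ge0.
\end{multline*}
Let $Z$ have level $k$. If $g_i>g_j$, then $E_i(x)>E_j(x)$. By (\ref{eq:order}), $E_i^k(x)>E_j^k(x)$, so $\sigma_{ij}=1\ge\sigma_{ij}'$. Every term is thus nonnegative.
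\end{IEEEproof}

\subsection{The One-Slot Bound}

We fix a slot and omit its index.

\begin{lemma}
\label{lem:greedy}
The allocation of Algorithm \ref{alg} satisfies the following.

(a) If $p_j>0$, then $\lambda_j\ge y$.

(b) If $p_i<\chi_i$ and no line above $i$ is saturated, then $\lambda_i\le y$.

(c) Let $i,j$ lie in a zone of level $k$, with $p_i<\chi_i$ and $p_j>0$. If every saturated line above $i$ is also above $j$, then $E_i^{k-1}(\hat u)\le E_j^{k-1}(\hat u)$.
\end{lemma}

\begin{IEEEproof}
The bids are nonincreasing along the order, and all loads only grow during Step 4. The last PEV to receive power leaves the total load at $y$, which is at most its bid. This proves (a). In (b), the turn of $i$ must have ended with the load at least $\lambda_i$.

If (c) fails, then (\ref{eq:order}) gives $E_i^l(\hat u)\ge E_j^l(\hat u)$ for all $l\ge k$, so $i$ is visited before $j$. Its turn ends with a saturated line, which is also above $j$, or with load at least $\lambda_i\ge\lambda_j$. In either case $p_j=0$, a contradiction.
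\end{IEEEproof}

The next lemma is the main step. The tolerance $\omega$ is zero for Algorithm \ref{alg} and is used only in Appendix \ref{app:mw}.

\begin{lemma}
\label{lem:slot}
Let $p$ and $p^*$ satisfy (\ref{eq:feas}). Suppose that $p$ satisfies (c) of Lemma \ref{lem:greedy}, and satisfies (a) and (b) up to an additive error $\omega/\beta\ge0$. If $\hat u-b\le x\le\hat u$, then
\begin{multline}
f(y)-f(y^*)+\sum_iw_ig_i(x)(p_i^*-p_i)\\
\le\frac{L(b+\omega)^2}{2\beta^2}+\frac{Lhb^2}{2\beta W}.\label{eq:slot}
\end{multline}
\end{lemma}

\begin{IEEEproof}
Put $d=p^*-p$ and $g=g(x)$. By Lemma \ref{lem:pool}(b),
\begin{equation}
E^k(\hat u)-b\le E^k(x)\le E^k(\hat u)\quad\text{for all }k.\label{eq:near}
\end{equation}

\emph{Step 1: Path decomposition.} Attach the PEVs and the substation to the feeder as leaves. The power flow of $p^*$ minus that of $p$ is a flow on this tree. Decompose it into weighted source-to-sink paths that follow its direction on every edge. A PEV $j$ at the start of a path has $d_j<0$, so $p_j>0$. A PEV $i$ at the end of a path has $d_i>0$, so $p_i<\chi_i$. The paths with endpoint $i$ have total weight $w_i|d_i|\le w_i$.

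A line that some path crosses away from the substation carries more power under $p^*$ than under $p$. Such a line is therefore not saturated under $p$. Finally, $\sum_iw_ig_id_i$ is the weighted sum of $g_{\rm end}-g_{\rm start}$ over the paths, with $g=0$ at the substation.

\emph{Step 2: Paths that meet the substation.} These have total weight $|y^*-y|$. Let $\delta=(b+\omega)/\beta$. If $y^*>y$, they end at PEVs with no saturated line above them, and (b) and (\ref{eq:near}) give $g_i\le f'(y+\delta)$ there. If $y^*<y$, they start at PEVs where (a) and (\ref{eq:near}) give $g_j\ge f'(y-\delta)$. Their contribution is thus at most $f'(\tilde y)(y^*-y)$ for some $\tilde y\in\{y-\delta,y+\delta\}$. By convexity and smoothness,
\begin{multline*}
f(y)-f(y^*)+f'(\tilde y)(y^*-y)\\
\le f(y)-f(\tilde y)-f'(\tilde y)(y-\tilde y)\le L\delta^2/2.
\end{multline*}
This is the first term of (\ref{eq:slot}).

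\emph{Step 3: Paths between two PEVs.} Assign each such path to the lowest zone that contains all its buses. The path visits the hub of that zone, since otherwise it would lie in a lower one.

Fix a zone $Z$ of level $k$ and put $\xi=E^{k-1}(x)$. Let $j$ be the start of a path assigned to $Z$, and let $i$ be the end of the same or another such path. Follow the first path to the hub, and then the second path to $i$. This walk crosses, away from the substation, every line that is above $i$ but not above $j$. By Step 1, none of these lines is saturated. Hence (c) and (\ref{eq:near}) give
\begin{equation}
\xi_i\le\xi_j+b\quad\text{for every start $j$ and end $i$.}\label{eq:window}
\end{equation}

Call a path from $j$ to $i$ \emph{inverted} if $g_i>g_j$. Only inverted paths contribute positively. For such a path, (\ref{eq:order}) and (\ref{eq:window}) give
\[
0<E_i(x)-E_j(x)\le E_i^k(x)-E_j^k(x)\le\xi_i-\xi_j\le b,
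\]
so $g_i-g_j\le Lb/\beta$.

Let $I$ be the set of endpoints of the inverted paths assigned to $Z$, and suppose that it is nonempty. The maximum of $\xi$ on $I$ is attained at an end and the minimum at a start. By (\ref{eq:window}), $\xi$ varies by at most $b$ on $I$. Also, $E^k(x)$ is not constant on $I$. Lemma \ref{lem:pool}(d) yields
\begin{equation}
w(I)\le w(Z)\,b/W.\label{eq:light}
\end{equation}
The inverted paths have total weight at most $w(I)/2$, so they contribute at most $Lb^2w(Z)/(2\beta W)$. The zones of one level are disjoint. Summing over the $h$ levels gives the second term of (\ref{eq:slot}).
\end{IEEEproof}

\subsection{Cost and Shortfall}

We now use the parameters (\ref{eq:par}), for which $hW=Q/8$.

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
The algorithm satisfies (\ref{eq:feas}) by construction. A plugged-in PEV with $u_i(n-1)<1$ has $E_i(\hat u)<1+Q/8\le Q/4$. Its bid is negative and it does not charge. Hence $p_i(n)\le u_i(n-1)$ always holds.

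Let $x(n)=u(n)-u^*(n)$, so that
\[
x_i(n)-x_i(n-1)=p_i^*(n)-p_i(n)-r_i(n).
\]
We claim that the reports used in slot $n$ satisfy $\hat u-b\le x(n)\le\hat u$. Let $n'\le n$ be the last slot in which $i$ was plugged in, or $n'=0$ if there is none. Then $\hat u_i-1\le u_i(n')\le\hat u_i$. While the PEV is unplugged, $u_i$ does not decrease and $x_i$ does not increase. Therefore $x_i(n)\le x_i(n')\le\hat u_i$ and $x_i(n)\ge u_i(n)-B\ge\hat u_i-b$, as claimed.

If $r_i(n)>0$, then $u_i(n)=Q$, and $E_i(x(n))\ge Q-B-Q/8\ge3Q/4$. Since $\lambda(3Q/4)=2Y$, we have $g_i(x(n))\ge f'(2Y)$. Apply Lemma \ref{lem:drift} to $x(n)$ and $x(n-1)$, and then Lemma \ref{lem:slot} with $\omega=0$. The right side of (\ref{eq:slot}) equals $L\Gamma$, so
\begin{multline*}
f(y(n))+f'(2Y)r(n)-f(y^*(n))\\
\le L\Gamma+\Phi(x(n-1))-\Phi(x(n)).
\end{multline*}
The coordinates of $x(n)$, and hence those of $E(x(n))$, lie in $[-B,Q]$. The function $\lambda$ maps this interval into $[-2Y,3Y]$, so $\Phi$ varies by at most $\beta\osc(f)$. Summing over the window proves (a).

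For (b), first take $f(y)=(y-\mu)^2$ with $\mu=\avg{y^*}$. Then $L=2$, $f'(2Y)>0$, $\osc(f)\le9Y^2$ and $\Var(y)\le\avg{f(y)}$, which gives the variance bound. Next take $f(y)=\frac12(y-Y)_+^2$. It vanishes on all loads and has $L=1$, $f'(2Y)=Y$ and $\osc(f)=2Y^2$, which gives the shortfall bound.

For (c), a plugged-in PEV with $\hat u_i\ge5Q/8$ bids at least $Y$, so it charges at full power. Thus $x_i$ can increase only in a slot with $\hat u_i<5Q/8$, and then $x_i(n)\le\hat u_i<5Q/8$. It follows that $x_i(n)\le3Q/4$ and $u_i(n)\le7Q/8<Q$ for all $n$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

Each input is built recursively from the \emph{expected} queues and actions of the policy. These are determined by the part of the input already fixed, so the resulting input is deterministic. In slots where no PEV is plugged in, the base load is zero and $y=y^*$.

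\subsection{Any Fleet Size}

Let $m=\lceil3Q\rceil\le4Q$ and $\varepsilon_0=B/(4m)\le1/12$. A \emph{round} has two slots: all PEVs are plugged in during the first, and each consumes $1/2$ during the second. An epoch has two phases of $m$ rounds.

Let $X=\Ex\sum_iw_iu_i$ at the start of an epoch. Put $\ell=1+X/Q\in[1,2]$ and $\Psi(X)=2X+X^2/Q$. In the charging slots of the first phase, set $s=\ell-1/2$. Let $1/2+\delta_1$ be the policy's expected mean fleet power in those slots. Choose $\varepsilon=\pm\varepsilon_0$ with $\varepsilon\delta_1\le0$. In the second phase, set $s=\ell-1/2+2\varepsilon$ and define $\delta_2$ likewise. All base loads lie in $[0,2]$.

The benchmark charges every PEV at rate $1/2+\varepsilon$ in the first phase and $1/2-\varepsilon$ in the second. Its load in the charging slots is $\ell+\varepsilon$. Its queues return to their starting values, and stay in a fixed interval of length $2m\varepsilon_0+1/2\le B$.

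By Jensen's inequality, the expected sum of $y^2-y^{*2}$ over the epoch is at least
\[
m\big[2\ell(\delta_1+\delta_2)+\delta_1^2+(\delta_2+2\varepsilon)^2-2\varepsilon_0^2\big].
\]
Before the shortfall is subtracted, $X$ moves to $\tilde X=X-m(\delta_1+\delta_2)\le Q+m\le5Q$, and
\[
\Psi(\tilde X)-\Psi(X)\ge m\big[-2\ell(\delta_1+\delta_2)+3(\delta_1+\delta_2)^2\big].
\]
Since $\Psi'\le12$ on $[0,5Q]$, subtracting the shortfall lowers $\Psi$ by at most $12\sum\Ex r$. Using $t^2+3t'^2\ge\frac34(t-t')^2$, we obtain
\begin{multline*}
\sum\Ex[y^2+12r-y^{*2}]+\Delta\Psi\\
\ge m\big[\tfrac34(2\varepsilon-\delta_1)^2-2\varepsilon_0^2\big]\ge m\varepsilon_0^2.
\end{multline*}
An epoch has $4m$ slots and $\Psi$ is bounded. Hence $G\ge\varepsilon_0^2/4\ge B^2/(1024Q^2)$, which proves (a).

\subsection{Test Days}

Put $\tau=T/2$ and $q=Q/\tau\ge1$. A \emph{test day} begins with a night of $\tau$ slots, in which only a chosen set $I$ of PEVs is plugged in. In the remaining $\tau$ slots no PEV is plugged in, and each $i\in I$ consumes $\alpha_i\in[0,1]$ per slot. The other PEVs are idle all day.

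The benchmark charges $\alpha_i$ in every night slot. It has size $\tau$, and it is feasible for the day-ahead problem if the initial queues are at least $\tau$. Let $\bar p_i$ be the policy's expected mean rate during the night. This does not depend on $\alpha$, so we may choose $\alpha$ in terms of $\bar p$. Before the shortfall is subtracted, $\Ex u_i/\tau$ changes by $D_i=\alpha_i-\bar p_i$.

The following lemma is a version of the splitting move of \cite{kn} for queues that are only nearly equal.

\begin{lemma}
\label{lem:split}
Suppose that $m$ items of equal weight have positions $X_i$ in an interval of length $H>0$, with $m\ge2\lceil4H\rceil$.

(a) Some set $I$ of even cardinality at least $2m/(3\lceil4H\rceil)$ has all its positions within $1/8$ of a point $\theta$ in their convex hull.

(b) Let $\rho=w(I)$. For any $\bar p\in[0,1]^I$ there is $\alpha\in\{0,1\}^I$, with exactly half its entries equal to one, such that $D=\alpha-\bar p$ satisfies
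\[
\sum_Iw_i\big[(X_i+D_i)^2-X_i^2\big]\ge2\theta\sum_Iw_iD_i+\frac\rho8.
\]
\end{lemma}

\begin{IEEEproof}
Divide the interval into $\lceil4H\rceil$ equal parts. One part holds $k\ge m/\lceil4H\rceil\ge2$ items. Keep $2\lfloor k/2\rfloor\ge2k/3$ of them, and let $\theta$ be the midpoint of their range. This proves (a).

For (b), average over any balanced $\alpha$ and its complement. The mean of $D_i^2$ is at least $1/4$. The mean of $2(X_i-\theta)D_i$ is $2(X_i-\theta)(1/2-\bar p_i)\ge-1/8$. One of the two choices therefore works.
\end{IEEEproof}

\subsection{The Day-Ahead Benchmark}

At the start of a day, let $X_i=\Ex u_i/\tau\in[0,q]$ and $\Psi=\sum_iw_i(2X_i+X_i^2/q)$. Since $N\ge10q$ and $\lceil4q\rceil\le5q$, Lemma \ref{lem:split} gives $I$ and $\theta\in[0,q]$ with $\rho\ge2/(15q)$. Put $\ell=1+\theta/q$. Run a test day with night base load $\ell-\rho/2\in[0,2]$ and with $\alpha$ from the lemma.

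At night $y^*=\ell$, so $y^2-y^{*2}\ge2\ell(y-y^*)$. The expected night average of this lower bound is $-2\ell\sum_Iw_iD_i$. Before the shortfall is subtracted, $\Psi$ increases by at least $2\ell\sum_Iw_iD_i+\rho/(8q)$. The derivative of $2X+X^2/q$ is at most $6$ on $[0,q+1]$. Consequently,
\[
\frac1\tau\sum_{\rm day}\Ex[y^2+6r-y^{*2}]+\Delta\Psi\ge\frac1{60q^2}.
\]
As $\Psi$ is bounded, $G\ge1/(120q^2)=T^2/(480Q^2)$. Replacing the benchmark by the day-ahead optimum can only increase $G$. This proves (b).

\subsection{Feeders with Line Limits}

Put $R=\max\{1,q\sqrt{2/h}\}$, $\kappa=\lceil46R\rceil$ and $J=\lceil272R^3\rceil$. The feeder is a complete $\kappa$-ary tree with buses at depths $1,\dots,h$, and with $\kappa$ identical PEVs on each bus of depth $h$. Choosing top buses as hubs gives $h$ levels. Every bus has $\kappa$ \emph{branches}, which are subtrees or single PEVs. The \emph{position} of a bus or branch is the mean of $\Ex u_i/\tau$ over its PEVs. The base load is zero.

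An epoch has $h$ stages of $J$ test days. In stage $k$, only the lines feeding the buses of depth $k$ are limited. Each such bus $\nu$ is treated as follows.

If the positions of its branches have variance greater than $R^2$ at the start of a day, its PEVs stay unplugged and idle for the rest of the stage. Otherwise, by Chebyshev's inequality, at least $3\kappa/4$ branches lie in an interval of length $4R$. Apply Lemma \ref{lem:split} to these branches, with weights $1/\kappa$. As $\lceil16R\rceil\le17R$, we get $\rho\ge1/(34R)$ and $\theta\ge0$. Plug in the selected branches, and set $c_\nu$ to half their total rating. Give all PEVs of a branch the value $\alpha$ supplied by the lemma.

The benchmark meets the limit with equality, so the sum of $D$ over the selected branches is nonnegative. The mean squared position of the branches thus increases by at least $1/(272R)$, before the shortfall is subtracted.

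Let $X_\nu$ be the position of $\nu$ at the start of the stage. Let $\varrho_\nu$ be the expected shortfall per PEV below $\nu$ during the stage, divided by $\tau$. We claim that the mean squared position of the branches at the end of the stage is at least
\begin{equation}
X_\nu^2+R^2-4q\varrho_\nu.\label{eq:stage}
\end{equation}
Suppose first that the bus never became idle. The mean square starts at $X_\nu^2$ or more and gains at least $J/(272R)\ge R^2$. The shortfall lowers it by at most $2(q+1)\varrho_\nu\le4q\varrho_\nu$. Suppose next that the bus became idle. Then the final variance exceeds $R^2$. The final position of $\nu$ lies in $[0,q]$ and is at least $X_\nu-\varrho_\nu$, so its square is at least $X_\nu^2-2q\varrho_\nu$. The claim holds in both cases.

The branches of stage $k$ are the buses of stage $k+1$. Average (\ref{eq:stage}) over $\nu$ and sum over the stages. This gives $q^2\ge hR^2-4q\varrho$, where $\tau\varrho$ is the sum of $\Ex r$ over the epoch. Since $q^2\le hR^2/2$, we have $\varrho\ge hR^2/(8q)$. The epoch has $2\tau hJ$ slots, so its mean shortfall is at least
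\[
\frac{R^2}{16qJ}\ge\frac1{4368\,qR}.
\]
The argument applies from any initial state. Repeating the epoch proves (c).\hfill\IEEEQED

\section{Proof of Theorem \ref{thm:mw}}
\label{app:mw}

The maximizers of (\ref{eq:mw}) over $0\le p\le\chi$ are characterized by
\begin{equation}
p_j>0\Rightarrow\lambda(u_j)\ge y,\qquad p_i<\chi_i\Rightarrow\lambda(u_i)\le y.\label{eq:mwkkt}
\end{equation}
They all have the same total load, since the objective is a linear function minus $y^2/2$.

\subsection{Upper Bound}

By (\ref{eq:mwkkt}), a PEV with $u_i<1$ does not charge, so the constraint $p_i\le u_i$ may be omitted. A plugged-in PEV with $u_i\ge5Q/8$ charges at full power. As in Theorem \ref{thm:main}(c), there is no shortfall.

We use pooling in the analysis only, with $h=1$, a free width $W$, and $\hat u$ defined as in Algorithm \ref{alg}. Condition (\ref{eq:mwkkt}) gives (c) of Lemma \ref{lem:greedy}. Together with Lemma \ref{lem:pool}(a), it gives (a) and (b) with tolerance $\omega=W$. Lemmas \ref{lem:drift} and \ref{lem:slot}, summed as before, yield (\ref{eq:main}) with $\Gamma$ replaced by
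\[
\frac{(b+W)^2}{2\beta^2}+\frac{b^2}{2\beta W}.
\]
For $W=(b^2\beta)^{1/3}\ge b$, this is at most $\frac52(b/\beta)^{4/3}$. For $W=Nb$, inequality (\ref{eq:light}) reads $w(I)\le1/N$, which rules out inverted paths. The second term is then absent, and the first is at most $2(Nb/\beta)^2$. This proves (a).

\subsection{Lower Bound}

Let $\tau=T/2$, $\gamma=\beta/\tau\ge126$, and
\[
R=\big\lfloor\min\{\gamma^{1/3},N/23\}\big\rfloor\ge5,\qquad\delta=\frac R{4\gamma}.
\]
Define $u_c$ by $\lambda(u_c)=3/2$. The hypotheses give $\beta/2\le u_c\le Q-\beta/2$, and in particular $\beta\le Q$. Put $X_i=(u_i-u_c)/\tau$, so that the bid of PEV $i$ is $3/2+X_i/\gamma$.

We use test days that maintain $|X_i|\le R+2$ at the start of each day. Since $R+3\le\gamma/2$, all bids then stay in $[1,2]$, every queue is at least one before each night slot, and there is no shortfall.

\emph{Prescribing the fleet power.} In any night slot we can force any fleet power $\zeta\in[0,w(I)]$. Allocate $\zeta$ to $I$ in decreasing order of queue length. Let $\ell$ be the bid of the last PEV used, or the highest bid in $I$ if $\zeta=0$. Set $s=\ell-\zeta\in[0,2]$. This allocation satisfies (\ref{eq:mwkkt}). Hence max-weight draws exactly $\zeta$, and its load $y=\ell$ is the bid of a PEV in $I$.

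\emph{Accounting.} Let $f(y)=(y-3/2)^2$. The partial sums of $y-y^*$ are bounded, so $G$ may be computed with $f$ in place of $y^2$. Let $V=\sum_iw_iX_i^2$. Define the \emph{gain} of a day as the night average of $f(y)-f(y^*)$ plus $\Delta V/(2\gamma)$.

Since $N\ge23R\ge16(R+2)$, Lemma \ref{lem:split} gives, each day, a set $I$ and a point $\theta$ with $\rho\ge1/(12(R+2))$. Also $\delta\le\rho$, because $\gamma\ge R^3\ge3R(R+2)$. During the night, the positions in $I$ stay in $[\theta-9/8,\theta+1/8]$. There are three cases.

\emph{Case 1: $|\theta|\le R$.} Force $\zeta=\rho/2$ all night, and take $\alpha$ from Lemma \ref{lem:split}. Then $y=y^*$ and $\sum_Iw_iD_i=0$. The gain is at least
\[
\frac\rho{16\gamma}\ge\frac1{192(R+2)\gamma}\ge\frac{R^2}{270\gamma^2}.
\]
The new positions in $I$ have absolute value at most $R+9/8$.

\emph{Case 2: $\theta>R$.} Force $\zeta=\delta$ and take $\alpha=0$. Then $y^*=y-\delta$ and $y-3/2\ge(\theta-9/8)/\gamma$. Also $D\le0$ and $\sum_Iw_iD_i=-\delta$. Therefore
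\begin{align*}
f(y)-f(y^*)&\ge2\delta(|\theta|-9/8)/\gamma-\delta^2,\\
\Delta V&\ge-2\delta(|\theta|+1/8).
\end{align*}
The gain is at least
\[
\frac\delta\gamma\Big(|\theta|-\frac{19}8\Big)-\delta^2\ge\frac{\delta R}{2\gamma}-\delta^2=\frac{R^2}{16\gamma^2}.
\]

\emph{Case 3: $\theta<-R$.} Force $\zeta=\rho-\delta$ and take $\alpha=1$ on $I$. Then $y^*=y+\delta$ and $y-3/2\le-(|\theta|-1/8)/\gamma$. Also $D\ge0$ and $\sum_Iw_iD_i=\delta$. Both inequalities of Case 2 hold, and so does its bound on the gain.

In Cases 2 and 3 the positions move toward zero by at most one, so the invariant is preserved in every case. Each day gains at least $R^2/(270\gamma^2)$, the potential $V$ is bounded, and half of the slots are night slots. Hence $G\ge R^2/(540\gamma^2)$. Substituting the definition of $R$ and using $\gamma\le2Q/T$ proves (b).\hfill\IEEEQED

\begin{thebibliography}{99}

\bibitem{gan}
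L.~Gan, U.~Topcu, and S.~H. Low, ``Optimal decentralized protocol for electric vehicle charging,'' \emph{IEEE Trans. Power Syst.}, vol.~28, no.~2, 2013.

\bibitem{ma}
Z.~Ma, D.~S. Callaway, and I.~A. Hiskens, ``Decentralized charging control of large populations of plug-in electric vehicles,'' \emph{IEEE Trans. Control Syst. Technol.}, vol.~21, no.~1, 2013.

\bibitem{li}
Q.~Li, T.~Cui, R.~Negi, F.~Franchetti, and M.~D. Ili\'c, ``On-line decentralized charging of plug-in electric vehicles in power systems,'' arXiv:1106.5063, 2011.

\bibitem{neelyu}
M.~J. Neely, ``Universal scheduling for networks with arbitrary traffic, channels, and mobility,'' arXiv:1001.0960, 2010.

\bibitem{qin}
J.~Qin, Y.~Chow, J.~Yang, and R.~Rajagopal, ``Online modified greedy algorithm for storage control under uncertainty,'' arXiv:1405.7789, 2014.

\bibitem{berry}
R.~A. Berry and R.~G. Gallager, ``Communication over fading channels with delay constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~5, 2002.

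\bibitem{neely07}
M.~J. Neely, ``Optimal energy and delay tradeoffs for multiuser wireless downlinks,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~9, 2007.

\bibitem{liang}
Q.~Liang and E.~Modiano, ``Network utility maximization in adversarial environments,'' in \emph{Proc. IEEE INFOCOM}, 2018, arXiv:1712.08672.

\bibitem{tang}
W.~Tang, S.~Bi, and Y.~J. Zhang, ``Online coordinated charging decision algorithm for electric vehicles without future information,'' arXiv:1310.3580, 2013.

\bibitem{asgari}
K.~Asgari and M.~J. Neely, ``Optimal regret for online storage control via cumulative policies,'' arXiv:2609.21262, 2026.

\bibitem{kw}
W.~Kuszmaul and A.~Westover, ``The variable-processor cup game,'' in \emph{Proc. ITCS}, 2021, arXiv:2012.00127.

\bibitem{kn}
W.~Kuszmaul and S.~Narayanan, ``Optimal time-backlog tradeoffs for the variable-processor cup game,'' arXiv:2205.01722, 2022.

\bibitem{lin}
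M.~Lin, Y.-J. Liu, D.~Sun, and K.-C. Toh, ``Efficient sparse semismooth Newton methods for the clustered lasso problem,'' \emph{SIAM J. Optim.}, vol.~29, no.~3, pp. 2026--2052, 2019.

\bibitem{jenatton}
R.~Jenatton, J.~Mairal, G.~Obozinski, and F.~Bach, ``Proximal methods for hierarchical sparse coding,'' \emph{J. Mach. Learn. Res.}, vol.~12, 2011.

\bibitem{yu}
Y.~Yu, ``On decomposing the proximal map,'' in \emph{Advances in Neural Information Processing Systems}, 2013, pp. 91--99.

\end{thebibliography}

\end{document}
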